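\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Exact Competitive Ratios of qOA and SqOA, and the Limits of
Memoryless Speed Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the online scheduling of jobs with deadlines on a processor that
uses power $s^\alpha$ at speed $s$. The algorithm qOA is memoryless: it
looks only at the total unfinished work due at each deadline. We ask how
well such an algorithm can do. We determine the competitive ratio of qOA
for every $\alpha>1$ and $q\ge1$. For $q=2$ it equals $2$ when $\alpha=2$
and is below $4.98$ when $\alpha=3$; the earlier bounds were $2.39$ and
$6.73$. For $q=2-1/\alpha$ it is $(1+o(1))4^\alpha/(2e\alpha)$ as
$\alpha\to\infty$, and we prove that no deterministic memoryless algorithm
is better by more than a factor $e+o(1)$. For a processor with static power
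and a sleep state, we show that the algorithm SqOA of Kumar and Shannigrahi,
with their choice $q=2-1/\alpha$, has competitive ratio exactly the maximum
of $4$ and the ratio of qOA. At $\alpha=3$ this is about $5.24$, against
the earlier bound of $20.52$.

\noindent\textbf{Keywords:} Speed scaling, sleep state, competitive
analysis, memoryless algorithm
\end{abstract}

\section{Introduction}

A processor saves energy by running slowly, but it may have to pay dearly
for postponed work if more jobs arrive. The rule that sets its speed must
balance these two effects without knowing the future. Since the rule is
invoked very often, one would like it to keep little information.

The standard model is due to Yao, Demers and Shenker \cite{yao}. There are
finitely many jobs, and job $J_i$ needs $w_i>0$ units of work between its
release time $r_i$ and its deadline $d_i$. Preemption is free. Any speed
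$s\ge0$ may be used, at power $P(s)=s^\alpha$ for a constant $\alpha>1$,
and energy is the integral of power. We call this the \emph{basic model}.
An online algorithm learns of a job at its release time. Its
\emph{competitive ratio} is the supremum, over all instances, of its energy
divided by that of an optimal offline schedule OPT.

Yao et al.\ gave an optimal offline algorithm and proposed the online
algorithm \emph{Optimal Available} (OA). Bansal, Kimbrel and Pruhs
\cite{bkp} showed that the ratio of OA is $\alpha^\alpha$, and designed an
algorithm BKP with ratio at most $2(\frac{\alpha}{\alpha-1})^\alpha
e^\alpha$. Bansal, Chan, Katz and Pruhs \cite{bckp} proved a general lower
bound of $e^{\alpha-1}/\alpha$ and introduced qOA. For suitable $q$ they
bounded its ratio by $2.39$ when $\alpha=2$, by $6.73$ when $\alpha=3$,
and by $4^\alpha/(2\sqrt{e\alpha})$ in general. Their lower bound for qOA
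has order $4^\alpha/\alpha$.

We recall how qOA works. At time $t$, let $W_a(d)$ be its unfinished work
with deadline at most $d$, and let $\rho=\max_{d>t}W_a(d)/(d-t)$. The
algorithm runs at speed $q\rho$ in earliest deadline first (EDF) order,
where $q\ge1$ is fixed. OA is the case $q=1$. Thus qOA forgets all finished
work, whereas BKP takes it into account. Abousamra, Bunde and Pruhs
\cite{abp} expected this to give BKP an advantage, but qOA did better in
their experiments.

\subsection{Our contribution}

In the \emph{sleep model} of Irani, Shukla and Gupta \cite{irani}, an awake
processor uses power $P(s)=s^\alpha+g$ with $g>0$. A sleeping processor
uses none, and each wake-up costs $L>0$. The processor starts and ends
asleep. Han et al.\ \cite{han} adapted OA to this model with ratio at most
$\max\{4,\alpha^\alpha+2\}$, and Nguyen Kim Thang \cite{thang} obtained
$\max\{4,\alpha^\alpha\}$. Kumar and Shannigrahi \cite{ks} adapted qOA.
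For their algorithm SqOA, with $q=2-1/\alpha$, they gave the bound
$\max\{4,2+q^\alpha2^{\alpha-1}\}$.

This bound has order $4^\alpha$, far above the bound for BKP. We ask how
much of it is due to the analysis, how much to the sleep state, and how
much is forced on every algorithm that forgets the past.

To state the answer, let $m=\alpha(q-1)+1$ and let $y_0$ be the smallest
positive root of
\[ p(x)=mx^\alpha-\alpha qx+\alpha-1 . \]
It exists because $p(0)>0=p(1)$. Define
\begin{equation}\label{def}
\begin{gathered}
y=\min\Big\{y_0,\frac{\alpha}{\alpha q+1}\Big\},\qquad
k=\frac{(qy)^\alpha}{\alpha qy-\alpha+1},\\
c=c(\alpha,q)=\frac{k}{(1-y)^{\alpha-1}} .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm1}
In the basic model, the competitive ratio of qOA is exactly $c(\alpha,q)$
for every $\alpha>1$ and $q\ge1$.
\end{theorem}

\begin{theorem}\label{thm2}
In the sleep model, the competitive ratio of SqOA with $q=2-1/\alpha$ is
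exactly $\max\{4,c(\alpha,q)\}$ for every $\alpha>1$, $g>0$ and $L>0$.
\end{theorem}

The table lists some values. Its last two rows are asymptotic, and the
earlier bounds in its first two rows use other values of $q$.

\begin{center}
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcccc}
\hline
Algorithm & $\alpha$ & Earlier bound & $q$ & Exact ratio\\ \hline
qOA & $2$ & $2.39$ & $2$ & $2$\\
qOA & $3$ & $6.73$ & $2$ & $(8+4\sqrt3)/3\approx4.98$\\
SqOA & $3$ & $20.52$ & $5/3$ & $125(19+3\sqrt{33})/864\approx5.24$\\
qOA & $\to\infty$ & $4^\alpha/(2\sqrt{e\alpha})$ & $2-1/\alpha$ &
 $4^\alpha/(2e\alpha)$\\
SqOA & $\to\infty$ & $4^\alpha/(2\sqrt e)$ & $2-1/\alpha$ &
 $4^\alpha/(2e\alpha)$\\ \hline
\end{tabular}
\end{center}

We call a deterministic algorithm \emph{memoryless} if, on instances with
a common deadline, its behaviour from any moment until the next release is
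determined by the \emph{state} $(w,\tau)$. Here $w$ is the total unfinished
work and $\tau$ is the time left until the deadline. The dependence on the
state need not be continuous or monotone, and nothing is required on other
instances. The algorithm is also \emph{scale-free} if its speed is a
function $f(w,\tau)$ that does not depend on the units of work and time,
that is, $f(aw,b\tau)=(a/b)f(w,\tau)$ for all $a,b>0$.

\begin{theorem}\label{thm3}
In the basic model, the following hold.
\begin{enumerate}
\item[(i)] Every scale-free memoryless algorithm has competitive ratio at
least $\inf_{q\ge1}c(\alpha,q)$.
\item[(ii)] Every memoryless algorithm has competitive ratio at least
$(1-o(1))\,4^\alpha/(2e^2\alpha)$ as $\alpha\to\infty$.
\end{enumerate}
\end{theorem}

So the best memoryless ratio is $\Theta(4^\alpha/\alpha)$, which is
exponentially larger than the ratio of BKP.

Our upper bounds use amortized local competitiveness, as do
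\cite{bkp,bckp,ks}. The potential functions of \cite{bckp,ks} are built
from the excess work of the online algorithm over OPT. Ours measures the
most that the adversary can gain by releasing one last batch of jobs
immediately.

\section{Algorithm qOA}

We set up the analysis so that it also serves for SqOA. In the sleep model,
the \emph{critical speed} $s^*$ is the minimizer of $P(s)/s$. We choose
units in which $s^*=1$, so that $g=\alpha-1$, and we put
\[ Q(s)=\alpha s\quad(0\le s\le1),\qquad Q(s)=s^\alpha+g\quad(s\ge1). \]
In the basic model we put $s^*=g=0$ and $Q(s)=s^\alpha$. In both models $Q$
is convex and differentiable, $Q(0)=0$, and $Q'(s)\ge\alpha s^{\alpha-1}$.
Moreover $Q\le P$, with equality on $[s^*,\infty)$. For the sleep model,
this section assumes that
\begin{equation}\label{sleepcond}
k\big((1+z)^\alpha-1\big)\le c\,Q(z)\qquad\text{for all }z\ge0 .
\end{equation}
Lemma~\ref{constants} verifies this for $q=2-1/\alpha$. The basic model
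needs no such assumption.

\begin{lemma}\label{basic}
We have $\alpha qy-\alpha+1>0$ and $1\le k<c$, and
\begin{equation}\label{tangent}
(qx)^\alpha\le k(\alpha qx-\alpha+1)\qquad\text{for }y\le x\le1 .
\end{equation}
If $y=y_0$, then $k=q^\alpha/m$. Also $c\ge(\alpha q/m)^\alpha$, with
equality if $y=\alpha/(\alpha q+1)$.
\end{lemma}

\begin{proof}
The number $\alpha qy-\alpha+1$ equals $my^\alpha$ if $y=y_0$, and it
equals $1-y$ if $y=\alpha/(\alpha q+1)$. Since $p(y)\ge0$, we get
$k\ge q^\alpha/m$, which is at least $1$ by Bernoulli's inequality. As
$0<y<1$, we have $k<c$. Now (\ref{tangent}) holds at $x=y$ and at $x=1$,
and so between them by convexity. Finally, the weighted AM--GM inequality
gives $(\alpha qy-\alpha+1)(1-y)^{\alpha-1}\le(my/\alpha)^\alpha$, with
equality when $\alpha qy-\alpha+1=1-y$. \qed
\end{proof}

A \emph{workload} $W$ at time $t$ assigns amounts $w_d\ge0$ to finitely
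many deadlines $d>t$. We write $W(d)=\sum_{d'\le d}w_{d'}$, and call
$\max_{d>t}W(d)/(d-t)$ the \emph{density} of $W$. Let $Y_t(W)$ be the least
value of $\int Q(s)$ over all schedules that start at $t$ and meet the
deadlines of $W$.

The \emph{plan} of $W$ is the schedule of \cite{yao} for this workload. It
uses EDF, and its speed $\sigma(x)$ is the left derivative of the least
concave majorant of $W(\cdot)$ on $[t,\infty)$. Thus $\sigma$ is
nonincreasing, and work with deadline $d$ is executed at speed $\sigma(d)$.
If $W$ has density $A>0$, then $\sigma=A$ on the \emph{first critical
interval} $(t,t_1]$, where $t_1$ is the latest time with $W(t_1)=A(t_1-t)$.
The next lemma is the usual duality inequality for this convex problem.

\begin{lemma}\label{dual}
The plan $\sigma$ of $W$ attains $Y_t(W)$. If $W$ has density $A$,
$t'\le t$, and all deadlines of a workload $W'$ are after $t$, then
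\[ Y_{t'}(W')\ge Y_t(W)+\sum_dQ'(\sigma(d))(w'_d-w_d)
   +(t-t')\big(Q(A)-AQ'(A)\big). \]
\end{lemma}

\begin{proof}
Put $\sigma=A$ on $[t',t]$. For any schedule $s$ of $W'$, integrate the
inequality $Q(s)\ge Q(\sigma)-\sigma Q'(\sigma)+sQ'(\sigma)$ from $t'$
onwards. Since $Q'(\sigma)$ is nonincreasing,
$\int sQ'(\sigma)\ge\sum_dQ'(\sigma(d))w'_d$. For the plan itself,
$\int_t^\infty\sigma Q'(\sigma)=\sum_dQ'(\sigma(d))w_d$. This proves the
inequality with $\int_t^\infty Q(\sigma)$ in place of $Y_t(W)$. Taking
$t'=t$ and $W'=W$ shows that these two quantities are equal. \qed
\end{proof}

Let $W_a$ and $W_o$ be the unfinished workloads of the online algorithm and
of an offline schedule at time $t$. As before, $\rho$ is the density of
$W_a$. Our potential function is
\[ \phi(t)=\max_ZF_t(Z),\qquad F_t(Z)=k\,Y_t(W_a+Z)-c\,Y_t(W_o+Z). \]
Here $Z$ ranges over all workloads on the deadlines of the instance that
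lie after $t$, including the deadlines of jobs not yet released.

The description of the plan shows that $Y_t(W)$ is jointly continuous in
$t$ and $W$ until the next deadline. As $Z$ grows, both $Y_t(W_a+Z)$ and
$Y_t(W_o+Z)$ are $(1+o(1))Y_t(Z)$. Since $k<c$, it follows that
$F_t(Z)\to-\infty$, locally uniformly in $t$. Hence the maximum exists, and
$\phi$ is right-continuous and can jump only at release times and
deadlines. The next two lemmas describe the maximizer.

\begin{lemma}\label{high}
Suppose that $\rho>s^*$ and that $Z$ maximizes $F_t$. Let $W_a+Z$ have
density $A$ and first critical interval $(t,t_1]$. Then
$W_a(t_1)\ge yA(t_1-t)$. In particular, $yA\le\rho\le A$.
\end{lemma}

\begin{proof}
Clearly $A\ge\rho>s^*$. Take any $d\le t_1$ with $z_d>0$, and let $O$ be
the speed at which the plan of $W_o+Z$ executes work with deadline $d$.
Decrease $z_d$ by a small $\varepsilon$. By Lemma~\ref{dual}, $Y_t(W_a+Z)$
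falls by at most $\varepsilon Q'(A)$. Executing the work with deadline $d$
slightly more slowly shows that $Y_t(W_o+Z)$ falls by at least
$\varepsilon Q'(O)-o(\varepsilon)$. As $Z$ is a maximizer,
\[ c\,\alpha O^{\alpha-1}\le c\,Q'(O)\le k\,Q'(A)=k\,\alpha A^{\alpha-1}. \]
By (\ref{def}), this means $O\le(1-y)A$. So the plan of $W_o+Z$ executes
all the work of $Z$ that is due by $t_1$ at speeds at most $(1-y)A$. Hence
$Z(t_1)\le(1-y)A(t_1-t)$. Subtract this from
$W_a(t_1)+Z(t_1)=A(t_1-t)$. \qed
\end{proof}

\begin{lemma}\label{low}
If $\rho\le s^*$, then $Z=0$ maximizes $F_t$.
\end{lemma}

\begin{proof}
A schedule for $W_o+Z$ splits into schedules for $W_o$ and for $Z$ that
work at disjoint times. Hence $Y_t(W_o+Z)\ge Y_t(W_o)+Y_t(Z)$, and it
suffices to prove $kY_t(W_a+Z)\le kY_t(W_a)+cY_t(Z)$.

In the basic model $W_a=0$, and this follows from $k<c$. In the sleep
model, let $\sigma_a\le1$ and $\sigma_Z$ be the plans of $W_a$ and $Z$. The
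speed $\sigma_a+\sigma_Z$ suffices for $W_a+Z$. By convexity and
(\ref{sleepcond}),
\[ k\big(Q(\sigma_a+\sigma_Z)-Q(\sigma_a)\big)
   \le k\big(Q(1+\sigma_Z)-Q(1)\big)\le c\,Q(\sigma_Z). \]
Integration completes the proof. \qed
\end{proof}

\begin{lemma}\label{main}
Let $B$ be a workload of density at most $s^*$ at time $u$, and let $I$ be
a set of jobs released at or after $u$. Let all their deadlines be at most
$v$. Suppose that an algorithm processes $B$ and $I$ by EDF, that
$\rho\ge s^*$ throughout $[u,v)$, and that its speed $s_a$ is $q\rho$ when
$\rho>s^*$ and $s^*$ when $\rho=s^*$. Then every feasible schedule $s_o$
for $I$ alone satisfies
\[ \int_u^vP(s_a)\le k\,Y_u(B)+c\int_u^vQ(s_o). \]
\end{lemma}

\begin{proof}
Let $G(t)=\int_u^tP(s_a)+\phi(t)-c\int_u^tQ(s_o)$, where the workloads at
time $t$ include the jobs released at $t$. Clearly $\phi(v)=0$. The jobs
released at $u$ belong to both workloads and can be absorbed into $Z$. So
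Lemma~\ref{low}, with $W_a=B$ and $W_o=0$, gives $\phi(u)\le kY_u(B)$. It
remains to prove that $G$ is nonincreasing.

Since $s_a\ge\rho$, the density does not increase between releases. Call
the times $u$ and $v$, the releases, the deadlines, and the moments at
which $\rho$ falls to $s^*$ \emph{events}. There are finitely many. We show
the time of a workload by a superscript where needed.

First let $t>u$ be an event. Let $N$ be the work released at $t$, and let
$Z$ maximize $F_t$. At time $t-h$, for small $h>0$, use the candidate
$N+Z$. We have $W_a^{t-h}+N\ge W_a^t$ at every deadline, so
Lemma~\ref{dual} gives
\[ Y_{t-h}(W_a^{t-h}+N+Z)\ge Y_t(W_a^t+Z)-O(h). \]
Following $s_o$ until $t$ and then following the plan gives
\begin{equation}\label{opt}
Y_{t-h}(W_o^{t-h}+N+Z)\le\int_{t-h}^tQ(s_o)+Y_t(W_o^t+Z).
\end{equation}
Hence $G$ does not jump upwards at $t$.

Next let $t$ lie strictly between two events, so that $s_a$ is continuous
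near $t$. Choose a maximizer $Z$ of $F_t$, taking $Z=0$ if $\rho=s^*$. We
claim that
\begin{equation}\label{run}
k\,Y_{t-h}(W_a^{t-h}+Z)\ge k\,Y_t(W_a^t+Z)+hP(s_a)-o(h).
\end{equation}
This is trivial if $\rho=0$. Otherwise, let $W_a^t+Z$ have density $A$ and
first critical interval $(t,t_1]$. We have $W_a^t(t_1)>0$, either by
Lemma~\ref{high} or because $Z=0$. So all the work done by the algorithm
in $[t-h,t]$ has its deadline in $(t,t_1]$. By Lemma~\ref{dual}, the claim
follows from
\begin{equation}\label{local}
k\big(Q(A)+Q'(A)(s_a-A)\big)\ge P(s_a).
\end{equation}

\noindent\textbf{Case 1: $\rho=s^*$.}
Here $A=s_a=s^*$, and (\ref{local}) holds because $k\ge1$.

\smallskip
\noindent\textbf{Case 2: $\rho>s^*$.}
Put $x=\rho/A$, which lies in $[y,1]$ by Lemma~\ref{high}. The left side of
(\ref{local}) equals $kg+kA^\alpha(\alpha qx-\alpha+1)$. By
(\ref{tangent}), this is at least $g+(qxA)^\alpha=P(s_a)$.

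\smallskip
Together, (\ref{run}) and (\ref{opt}) with $N=0$ give
$G(t)\le G(t-h)+o(h)$. A continuous function whose upper left derivative is
nowhere positive is nonincreasing. \qed
\end{proof}

Lemma~\ref{main} in the basic model, with $B=0$, shows that qOA is
$c$-competitive. The following lemma completes the proof of
Theorem~\ref{thm1}. Its instances have the form used in \cite{bckp}, with
the exponent tuned to $\alpha$ and $q$.

\begin{lemma}\label{lower}
In the basic model, the ratio of qOA comes arbitrarily close to $c$ on
instances with a common deadline.
\end{lemma}

\begin{proof}
Let $\tau$ be the time left, and fix $\gamma>1/\alpha$. While $\tau$
decreases from $M$ to $1$, release work at rate $\tau^{-\gamma}$. At
$\tau=1$, release a job of volume $1$. Processing the stream as it arrives,
and the last job at speed $1$, costs at most
$\frac1{\alpha\gamma-1}+1=\frac{\alpha\gamma}{\alpha\gamma-1}$.

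The speed of qOA is $qw/\tau$. Thus a unit of work released at $\tau'$
contributes $(\tau/\tau')^q$ to $w$ at each $\tau<\tau'$. Put
$b=q+\gamma-1$. As $M\to\infty$, the unfinished work at $\tau>1$ increases
to $\tau^{1-\gamma}/b$. From a state $(w,1)$, qOA spends $(qw)^\alpha/m$.
Its total energy therefore tends to
$\frac{(q/b)^\alpha}{\alpha\gamma-1}+\frac{q^\alpha}{m}(1+\frac1b)^\alpha$,
and its ratio is at least
\[ R(\gamma)=\frac1{\alpha\gamma}\Big[\Big(\frac qb\Big)^\alpha
   +(\alpha\gamma-1)\frac{q^\alpha}{m}\Big(1+\frac1b\Big)^\alpha\Big]. \]
To obtain finite instances, cut $[1,M]$ into short slots and release the
work of each slot when the slot begins. The offline schedule stays
feasible, and the unfinished work of qOA converges uniformly as the slots
shrink.

If $y=\alpha/(\alpha q+1)$, let $\gamma$ decrease to $1/\alpha$. Then
$R(\gamma)\to(\alpha q/m)^\alpha=c$. Otherwise $y=y_0<\alpha/(\alpha q+1)$,
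and we may take $\gamma=1/y-q>1/\alpha$. Then $b=(1-y)/y$, and $p(y)=0$
gives $my^\alpha+\alpha\gamma-1=\alpha\gamma(1-y)$. Hence
\[ R(\gamma)=\frac{q^\alpha}{m}\cdot
   \frac{my^\alpha+\alpha\gamma-1}{\alpha\gamma(1-y)^\alpha}
   =\frac{k}{(1-y)^{\alpha-1}}=c . \]
\qed
\end{proof}

The first three values in the table correspond to $y=1/3$,
$y=(\sqrt3-1)/2$ and $y=(\sqrt{33}-3)/6$. For the last two, let
$q=2-1/\alpha$ and $\alpha>2$. Then $m=\alpha$, $\alpha/(\alpha q+1)=1/2$
and $p(1/2)=\alpha2^{-\alpha}-1/2<0$. So $y=y_0<1/2$, and $p(y)=0$ reads
$1-y=(1-y^\alpha)/q$. Therefore
\[ c=\frac{q^{2\alpha-1}}{\alpha(1-y^\alpha)^{\alpha-1}}
    =(1+o(1))\frac{4^\alpha}{2e\alpha}. \]

\section{Algorithm SqOA}

In this section we work in the sleep model, with $s^*=1$ and
$q=2-1/\alpha$. The algorithm SqOA \cite{ks} behaves as follows.

\smallskip
\noindent\textbf{Working state.} It runs EDF, at speed $q\rho$ if $\rho>1$
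and at speed $1$ if $0<\rho\le1$. It becomes idle when no work is left.

\noindent\textbf{Idle state.} It is awake at speed $0$. It starts working
as soon as $\rho\ge1$, and it goes to sleep after $L/g$ consecutive units
of idle time.

\noindent\textbf{Sleep state.} It wakes up and starts working as soon as
$\rho\ge1$.

\smallskip
At $\rho=1$, the description in \cite{ks} prescribes speed $q$. That speed
cannot be kept for any positive time, since it makes $\rho$ fall. We use
speed $1$, as the proof of Lemma~1 in \cite{ks} does. The density stays
bounded, so all deadlines are met.

\begin{lemma}\label{constants}
Condition (\ref{sleepcond}) holds, and $k+2\le\max\{4,c\}$.
\end{lemma}

\begin{proof}
Put $\beta=\alpha-1$, $\theta=1-y$ and $r=\theta/y$. Here $m=\alpha$,
$y\le1/2$ and $k=c\,\theta^\beta$. By convexity,
$(1+z)^\alpha\le y^{-\beta}+\theta^{-\beta}z^\alpha$, and so
\[ k\big((1+z)^\alpha-1\big)\le c\,(z^\alpha+r^\beta-\theta^\beta). \]
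We will show that $r^\beta-2^{-\beta}\le\beta$. Since $\theta\ge1/2$, this
gives (\ref{sleepcond}) for $z\ge1$. It then holds on $[0,1]$ too, where
its left side is convex, its right side is linear, and both vanish at $0$.

\smallskip
\noindent\textbf{Case 1: $y=1/2$.}
Then $r=1$ and $1-2^{-\beta}\le\beta$. Also $k=2(q/2)^\alpha<2$.

\smallskip
\noindent\textbf{Case 2: $y<1/2$.}
Then $y=y_0$, and the strictly convex function $p$ is negative on
$(y_0,1)$. So $p(1/2)<0$, which means $\alpha>2$. By Lemma~\ref{basic},
$k=q^\alpha/\alpha\le c/\alpha$. Hence $k+2\le c/2+2\le\max\{4,c\}$.

If $1<\beta<2$, then $k\le c/\alpha$ gives
$\theta\le(1+\beta)^{-1/\beta}\le3^{-1/2}<3/5$. Thus $r<3/2$, and by
concavity
\[ r^\beta-2^{-\beta}\le\beta\int_{1/2}^{3/2}x^{\beta-1}\,dx\le\beta . \]
If $\beta\ge2$, we use $r<1+1/\beta$, which is equivalent to
$\alpha qy-\alpha+1>0$. The function $(1+1/\beta)^\beta-2^{-\beta}$ equals
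$2$ at $\beta=2$. For $\beta\ge2$ its derivative is at most
$\frac{e}{\beta(\beta+1)}+\frac{\ln2}4<1$, so it stays at most $\beta$. \qed
\end{proof}

We next isolate the parts of the schedule to which Lemma~\ref{main}
applies.

\begin{lemma}\label{dense}
The times at which $\rho\ge1$ form finitely many maximal intervals $[u,v)$,
which we call \emph{dense periods}. Throughout such a period, SqOA has
unfinished work with deadline at most $v$. Jobs with later deadlines are
not executed in the period and do not affect $\rho$.
\end{lemma}

\begin{proof}
For $d\ge t$ let $f_t(d)=W_a^t(d)-(d-t)$, and let $D(t)$ be the largest
maximizer of $f_t$. Since $f_t(t)=0$, we have $\rho\ge1$ exactly when
$D(t)>t$. In that case $D(t)$ is a deadline and $W_a^t(D(t))>0$.

We claim that $D(t')\ge D(t)$ for $t\le t'<D(t)$. A release adds a
nondecreasing function to $f$, so it cannot decrease the largest maximizer.
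We may therefore assume that nothing is released in $(t,t']$. Let
$M=f_t(D(t))\ge0$, and let $X$ be the work done in $[t,t']$ minus $t'-t$.
By EDF,
\[ f_{t'}(d)=\max\{f_t(d)-X,\,-(d-t')\}. \]
Whenever $X\ge M$, we have $\rho\le1$, so the speed is at most $1$ and $X$
does not grow. Hence $X\le M$ throughout. Then $f_{t'}$ attains its maximum
$M-X\ge0$ at $D(t)$, which proves the claim.

Thus $\rho\ge1$ at $t$ implies $\rho\ge1$ on $[t,D(t))$. As $\rho$ is
right-continuous, every maximal interval has the form $[u,v)$, where $v$ is
a deadline and $D(t)\le v$ for all $t\in[u,v)$. By EDF, no job due after
$v$ is executed in $[u,v)$. Finally, for $d>D(t)$,
\[ \frac{W_a^t(d)}{d-t}\le1+\frac{M}{d-t}
   \le\frac{W_a^t(D(t))}{D(t)-t}, \]
so such deadlines do not affect $\rho$. \qed
\end{proof}

Call a job \emph{heavy} if $u\le r_i<d_i\le v$ for some dense period
$[u,v)$, and \emph{light} otherwise. Write the energy of OPT as
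$E_1+E_2+E_3$. Here $E_1$ is spent while executing heavy jobs, $E_2$ is
spent at all other times when OPT is awake, and $E_3$ is spent on wake-ups.

\begin{lemma}\label{working}
The energy used by SqOA in the working state is at most $cE_1+kE_2$.
\end{lemma}

\begin{proof}
Fix a dense period $[u,v)$, and let $I$ be its heavy jobs. Let $B$ be the
unfinished work at time $u$ of the jobs released before $u$ and due by $v$.
These jobs are light. Since $\rho<1$ just before $u$, the density of $B$ is
at most $1$, so $Y_u(B)$ is $\alpha$ times its volume. By
Lemma~\ref{dense}, we can apply Lemma~\ref{main}, taking for $s_o$ the part
of OPT that executes $I$.

Outside dense periods, SqOA executes only light jobs. It does so at speed
$1$, paying $\alpha$ per unit of work. Each unit of light work is either
executed in this way or lies in exactly one of the workloads $B$. The
working energy is therefore at most $cE_1+k\alpha V$, where $V$ is the
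total volume of the light jobs. Since $P(s)\ge\alpha s$, we have
$\alpha V\le E_2$. \qed
\end{proof}

For the remaining energy we follow the charging argument of Han et al.\
\cite{han}, and observe that it charges nothing to $E_1$.

\begin{lemma}\label{idle}
The idle and wake-up energy of SqOA is at most $2E_2+4E_3$.
\end{lemma}

\begin{proof}
SqOA goes to sleep as often as it wakes up, and each time it has just
spent $L$ on idling. So it suffices to bound its idle energy by $E_2+2E_3$.

Let its idle periods start at $b_1<b_2<\cdots$, and put $b_0=-\infty$. The
working period that ends at $b_i$ begins with a dense period. By
Lemma~\ref{dense}, some job pending at its start is due by $b_i$. This job
was not released before $b_{i-1}$, when no work was left. Hence OPT is
awake for part of each interval $(b_{i-1},b_i)$.

It follows that the initial sleep period of OPT meets no idle period of
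SqOA, and that each of its other $E_3/L$ sleep periods meets at most two.
An idle period costs at most $L$, so these idle periods cost at most $2E_3$
in total. During every other idle period OPT is awake. It cannot then be
executing a heavy job, so those periods cost at most $E_2$. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm2}.}
By Lemmas~\ref{working} and~\ref{idle}, SqOA uses energy at most
$cE_1+(k+2)E_2+4E_3$. Lemma~\ref{constants} now gives the upper bound.

To see that the ratio is at least $c$, multiply all volumes in an instance
of Lemma~\ref{lower} by $\Lambda$. For any $\varepsilon>0$ and large
$\Lambda$, we have $\rho>1$ from the first release until $\varepsilon$
before the deadline. During that time SqOA coincides with qOA. The static
and wake-up energy of the offline schedule stays bounded, while the rest
grows as $\Lambda^\alpha$. Let $\Lambda\to\infty$ and then
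$\varepsilon\to0$.

To see that the ratio is at least $4$, take two jobs of volume
$\varepsilon$, with windows $[0,\varepsilon]$ and
$[2\varepsilon,3\varepsilon+2L/g]$. SqOA wakes up for each of them and
idles for time $L/g$ after each, so it pays at least $4L$. OPT executes
both on arrival and pays $L+O(\varepsilon)$. \qed

\section{Memoryless Algorithms}

We return to the basic model and prove Theorem~\ref{thm3}.

For part (i), a scale-free rule satisfies $f(w,\tau)=qw/\tau$ with
$q=f(1,1)$. If $q\ge1$, Lemma~\ref{lower} applies. If $q<1$ and $m>0$, the
computation in its proof gives ratio at least
$(\alpha q/m)^\alpha>\alpha^\alpha=c(\alpha,1)$. If $m\le0$, the algorithm
cannot finish even one job with finite energy.

For part (ii), we find a state in which the algorithm is almost at its most
wasteful. In every other state it is then not much more wasteful, which
limits how fast it can clear its work. This lets the adversary steer it
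cheaply into the chosen state. The adversary must hit that state exactly,
because the algorithm may be discontinuous.

\begin{lemma}\label{memoryless}
Let $\alpha>2$, $\mu=\alpha/(\alpha-1)$, $\nu=\mu^{1-2/\alpha}$ and
$\xi=\alpha(\nu-1)$. Every memoryless algorithm has competitive ratio at
least $4^\alpha(\xi/\mu)^{\alpha/2}/(2\alpha\nu^\alpha)$.
\end{lemma}

\begin{proof}
Suppose that the ratio $C$ is finite. Let $H(w,\tau)$ be the energy that
the algorithm spends from the state $(w,\tau)$ if no further job arrives,
and let
\[ K=\sup_{w,\tau>0}\frac{H(w,\tau)\,\tau^{\alpha-1}}{w^\alpha},\qquad
   \eta=\frac{(\alpha K)^{1/\alpha}}{\alpha}. \]
Instances with one job show that $1\le K\le C$. Fix $\varepsilon>0$. After
changing the units of work and time, we may assume that
$H(1,1)\ge(1-\varepsilon)K$. From any state $(w,\tau)$, the following hold
as long as no job arrives.
\begin{itemize}
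\item[(a)] In the next $\tau/\alpha$ units of time, the algorithm does at
most $\eta w$ work. Indeed, by H\"older's inequality this work is at most
$H(w,\tau)^{1/\alpha}(\tau/\alpha)^{1-1/\alpha}$.
\item[(b)] If $\tau>1$, the work $w'$ that remains when the time left is
$1$ satisfies $(w')^\alpha\le Kw^\alpha/\tau^{\alpha-1}$. Indeed, finishing
it costs at least $(w')^\alpha$.
\end{itemize}

Take any $\delta>0$ such that
\begin{equation}\label{delta}
(1-\eta)\nu\ge1-\delta/\alpha,\qquad\text{or equivalently}\qquad
\alpha\eta\le(\delta+\xi)/\nu .
\end{equation}
Put $b=1/(1+\delta/\mu)$, $a_0=1$, and $a_i=b\nu^i$ for $i\ge1$. The
adversary acts in steps $i=N,N-1,\ldots,0$. Step $i$ takes place when the
time left is $\mu^i$. If the unfinished work is then below $a_i$, the
adversary releases a job, of volume $z_i$, that raises it to exactly $a_i$.
Otherwise it releases nothing, and we set $z_i=0$.

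We first check that step $0$ produces the state $(1,1)$. Let $i\ge1$ be the
last step before it with a release. Since $\nu^\alpha=\mu^{\alpha-2}$,
property (b) shows that the work $w'$ left before step $0$ satisfies
$(w')^\alpha\le Kb^\alpha\mu^{-i}$. As $\xi\le\alpha(\mu-1)=\mu$, condition
(\ref{delta}) gives $\alpha\eta\le\mu/(b\nu)$, and hence
$Kb^\alpha\le\mu^2/\alpha$. Thus $(w')^\alpha\le\mu/\alpha<1$. So the state
$(1,1)$ is reached, and the algorithm spends at least $(1-\varepsilon)K$.

Next we bound the offline energy. Steps $i+1$ and $i$ are
$\mu^{i+1}/\alpha$ apart in time. By (a) and (\ref{delta}), the unfinished
work before step $i<N$ is at least
$(1-\eta)a_{i+1}\ge(1-\delta/\alpha)b\nu^i$. (If $\eta>1$, this holds
trivially.) Therefore
\[ z_i\le\delta b\nu^i/\alpha\quad(1\le i<N),\qquad
   z_0\le1-(1-\delta/\alpha)b=\delta b . \]
Offline, run each job at constant speed until the next step, and the last
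job until the deadline. Job $0$ costs at most $(\delta b)^\alpha$. For
$1\le i<N$, job $i$ costs at most $(\delta b)^\alpha\mu^{-i}/\alpha$, and
these costs sum to less than $(\delta b)^\alpha$. Job $N$ costs
$\alpha^{\alpha-1}b^\alpha\mu^{-N}$. Letting $N\to\infty$ and
$\varepsilon\to0$, we obtain
\[ C\ge\frac{K}{2(\delta b)^\alpha}
    =\frac K2\Big(\frac1\delta+\frac1\mu\Big)^\alpha . \]

Since $C$ is finite, (\ref{delta}) cannot hold for arbitrarily small
$\delta>0$. So we may choose $\delta>0$ to give equality there. Then
$K=(\delta+\xi)^\alpha/(\alpha\nu^\alpha)$. The lemma follows from
\[ (\delta+\xi)\Big(\frac1\delta+\frac1\mu\Big)
   \ge2\sqrt{\delta\xi}\cdot\frac2{\sqrt{\delta\mu}}=4\sqrt{\xi/\mu}. \]
\qed
\end{proof}

As $\alpha\to\infty$, we have $\nu^\alpha\to e$ and
$\xi=1-1/\alpha+O(\alpha^{-2})$. Hence $(\xi/\mu)^{\alpha/2}\to1/e$, and
part (ii) of Theorem~\ref{thm3} follows.

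\section{Conclusion}

We have found the exact competitive ratio of qOA for all $q\ge1$, and of
SqOA for $q=2-1/\alpha$. For this $q$, the sleep state only raises the
ratio to $4$ when it would otherwise be smaller. In the basic model, the
order $4^\alpha/\alpha$ is the best possible for deterministic memoryless
algorithms. Two questions remain. We do not know whether a memoryless
algorithm that is not scale-free can beat qOA; for large $\alpha$ it could
gain at most a factor $e+o(1)$. It would also be interesting to find how
little must be remembered in order to lower the base of the exponent from
$4$ to $e$.

\end{document}
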